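# How many positive definite limits can simultaneous policy update have in stochastic $H_\infty$ control?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous policy update (SPU) is Newton's method for the generalized algebraic Riccati equation (GARE) of stochastic $H_\infty$ control. It is locally attracted by every regular solution, that is, every solution with invertible Jacobian. We ask how many positive definite limits of this kind it can have. Without noise there are at most $2^n$ for $n$ states. With one scalar Brownian motion, $n\ge2$ states, $p$ controls and $p$ disturbances, the largest number is shown to be $2^{\Theta(n\min\{n,p\})}$. The lower bound holds on an open set of plants. For any prescribed tolerance, these plants can be chosen so that each of the constructed limits is reached from stabilizing initial matrices within that relative distance of the stabilizing solution. The rank $r$ of the noise matrix is also examined. When $p\ge n$, the largest number of regular positive definite solutions is $2^{n+o(n)}$ if $r^2\log n=o(n)$, and is superexponential if $r^2/n\to\infty$. An exactly solvable example illustrates the results.

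*Key words:* Stochastic $H_\infty$ control; Generalized algebraic Riccati equation; Policy iteration; Newton's method; Multiple solutions.

## 1 Introduction

Many reinforcement learning (RL) methods for linear systems implement policy iteration from data. In linear quadratic control, policy iteration converges to the same matrix from every stabilizing start (Kleinman, 1968), and this remains true under state-dependent noise (Damm & Hinrichsen, 2001). With a positive definite state weight, the Riccati equation has only one positive definite solution (Wonham, 1968). Recent solvers for stochastic Riccati equations are designed for that setting (Guo & Liang, 2023; Huang, Kuo, Li, & Lin, 2024).

In $H_\infty$ control the quadratic term is indefinite. Wu and Luo (2013) proposed to update the control and disturbance policies simultaneously. Guo, Jiang, and Zhang (2024) extended this SPU algorithm to Itô systems, proved local quadratic convergence, and gave an off-policy implementation. Two of their remarks go beyond their theorems. Remark 1 states that the GARE has a unique positive semidefinite solution. Remark 8 asserts, without proof, convergence from all stabilizing initial matrices, and suggests accepting a run once it converges to a positive definite matrix. It is therefore natural to ask how many different matrices can pass this test.

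Without noise, non-uniqueness is classical. Solutions correspond to invariant subspaces of a Hamiltonian matrix, and at most $2^n$ of them are regular (Willems, 1971; Lancaster & Rodman, 1995). It is also known that simultaneous updates can fail in zero-sum Markov games (van der Wal, 1978). The noise term destroys the Hamiltonian description. The closest work known to us concerns extremal solutions and matrix bounds on the solution set (Damm, 2004; Damm, Benner, & Hauth, 2017). We know of no count of the positive definite solutions or of the limits of SPU. The results below are for $n$ states, $m$ controls, $p$ disturbances and a single Brownian motion.

1) The GARE has at most $2^{\min\{n(m+p),\,n(n+1)/2\}}$ regular solutions. An open set of plants has at least $2^{n\min\{n,p\}/15}$ regular positive definite ones. The exponents agree up to a constant factor whenever $m=O(p)$.

2) If the noise matrix has rank $r$, there are at most $2^{n+O(r^2\log n)}$ regular solutions. For $p\ge n$ there can be $2^{n-r+r(r+1)/12}$ regular positive definite ones.

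3) For $m=p$ and $n\ge2$, SPU can reach $2^{\Theta(n\min\{n,p\})}$ regular positive definite limits from stabilizing initial matrices close to the stabilizing solution in relative terms. The two remarks above therefore fail on a large scale. The local theorems of Guo et al. (2024) are not affected.

Three ideas are borrowed. The weights in Lemma 5 are those of Strassen's (1987) degeneration of matrix multiplication into independent products. Continuing real roots from a binomial system is Viro's method, as used by Sturmfels (1994). The invariance used in Lemma 6 is familiar for Lindblad generators (Breuer & Petruccione, 2002).

Section 2 formulates the question. Sections 3 and 4 give upper and lower bounds on the number of solutions. Section 5 studies which solutions SPU reaches. Section 6 presents an example, and Section 7 concludes.

*Notations:* $\mathcal S^n$ is the space of real symmetric $n\times n$ matrices, ordered by $\preceq$ and $\prec$. The Frobenius norm and the operator norm it induces are both written $\|\cdot\|$. A linear operator is *stable* if its spectrum lies in the open left half-plane. We write $\mathscr L_{A,A_1}(X)=XA+A^\top X+A_1^\top XA_1$.

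## 2 Problem formulation and preliminaries

### 2.1 Problem formulation

Consider the system
$$
\mathrm dx=(Ax+Bu+Ev)\,\mathrm dt+A_1x\,\mathrm dW,\qquad z=\begin{bmatrix}Cx\\ Du\end{bmatrix},
$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $v\in\mathbb R^p$, and $W$ is a scalar Brownian motion. Let $Q=C^\top C$ and $R=D^\top D\succ0$. A gain $L$ is an *$H_\infty$ gain* if $u=-Lx$ makes the system internally mean square stable and makes the $\mathcal L_2$-induced norm from $v$ to $z$ smaller than $\gamma$.

Replacing $B$ by $BR^{-1/2}$ and $E$ by $E/\gamma$, we take $R=I$ and $\gamma=1$. A *plant* is then a tuple $(A,A_1,B,E,Q)$, and its GARE is
$$
\mathscr F(P):=Q+\mathscr L_{A,A_1}(P)-PSP=0,\qquad S:=BB^\top-EE^\top,\quad P\in\mathcal S^n. \tag{1}
$$
With $\mathscr A(P)=A-SP$, the derivative is $\mathscr F'(P)=\mathscr L_{\mathscr A(P),A_1}$. SPU is the iteration (Guo et al., 2024, Lemma 4)
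$$
P^{i+1}=\mathscr N(P^i),\qquad \mathscr N(X)=X-\mathscr F'(X)^{-1}\mathscr F(X).
$$

**Definition 1.** A matrix $X\in\mathcal S^n$ is *stabilizing* if $\mathscr F'(X)$ is stable. A solution $P$ of (1) is *regular* if $\mathscr F'(P)$ is invertible. A plant is *admissible* if $Q\succ0$ and (1) has a stabilizing solution $P^*\succ0$.

Admissible plants form an open set. They satisfy the stabilizability and detectability hypotheses of Guo et al. (2024), under which $P^*$ is unique (Zhang, Xie, & Chen, 2017).

Every limit of SPU solves (1), because $\mathscr F'(P^i)(P^{i+1}-P^i)=-\mathscr F(P^i)$. By Sard's theorem, for almost every $Q$ all solutions are regular. Exceptional plants can have continua of solutions, so only regular ones are counted.

**Problem 1.** How many regular positive definite solutions can an admissible plant have? How many of them can SPU reach from stabilizing initial matrices?

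### 2.2 Preliminaries on the GARE

Since $\mathscr F$ is quadratic,
$$
\mathscr F(Y)=\mathscr F(X)+\mathscr F'(X)(Y-X)-(Y-X)S(Y-X). \tag{2}
$$
Hence, if $P$ is a solution and $\mathscr F'(X)$ is invertible,
$$
\mathscr N(X)-P=-\mathscr F'(X)^{-1}\big[(X-P)S(X-P)\big]. \tag{3}
$$
We use the following known facts.

**Lemma 1.**

(i) (Damm, 2004) $\mathscr L_{A,A_1}$ is stable if and only if $\mathscr L_{A,A_1}(X)\prec0$ for some $X\succ0$. In that case $\mathscr L_{A,A_1}(Y)\prec0$ implies $Y\succ0$.

(ii) (Hinrichsen & Pritchard, 1998) $L$ is an $H_\infty$ gain if some $X\succ0$ satisfies
$$
\mathscr G_L(X):=Q+L^\top L+\mathscr L_{A-BL,A_1}(X)+XEE^\top X\prec0 .
$$

(iii) (Damm & Hinrichsen, 2001) Let $S\preceq0$. If a stabilizing matrix exists and $\mathscr F(X)\prec0$ for some $X$, then (1) has a stabilizing solution.

The next two lemmas are proved in Appendix A.

**Lemma 2.** Let $P$ be a regular solution for a given plant. There is an open ball $\mathcal B$ centered at $P$ with the following property. Every sufficiently near plant has a regular solution in $\mathcal B$, depending continuously on the plant, and SPU converges to it from every point of $\mathcal B$.

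**Lemma 3.** Let $m\ge1$, and let $P_1,\dots,P_N$ be distinct regular solutions for a given plant. There are plants arbitrarily near it for which the continued solutions have pairwise distinct gains $B^\top P_j$.

The solutions to be counted have a control-theoretic meaning.

**Lemma 4.** Let $Q\succ0$, and let $P\succ0$ be a regular solution. Then $L=B^\top P$ is an $H_\infty$ gain. If $B=0$, the plant is admissible.

*Proof.* We have $\mathscr G_L(P)=0$ and $\mathscr G_L'(P)=\mathscr F'(P)$. The inverse function theorem gives $X\succ0$ with $\mathscr G_L(X)\prec0$, and Lemma 1(ii) applies.

If $B=0$, then $\mathscr G_L=\mathscr F$ and $\mathscr L_{A,A_1}(P)\prec0$. So the zero matrix is stabilizing, and Lemma 1(iii) gives a stabilizing solution $P^*$. Finally $\mathscr L_{A,A_1}(P^*)\prec0$, so $P^*\succ0$. □

## 3 Upper bounds on the number of solutions

**Theorem 1.** Let $N$ be the number of regular solutions of (1), and let $r=\operatorname{rank}A_1$.

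(i) $\log_2N\le\min\{n(m+p),\ n(n+1)/2\}$.

(ii) If $r=0$, then $N\le2^n$. If $r\ge1$, then
$$
\log_2N\le n+1+\tfrac{r(r+1)}2\log_2(3n^3).
$$

*Proof.* Regular solutions are isolated among the complex symmetric solutions. Equation (1) consists of $n(n+1)/2$ quadratic equations in as many unknowns, so Bézout's theorem gives $N\le2^{n(n+1)/2}$.

By Lemma 2, replacing $A$ by $A+\delta I$ with small $\delta$ does not decrease $N$. We may therefore assume that $\mathscr L_{A,A_1}$ is invertible. Put $G=[B\ \ E]$ and $J=\operatorname{diag}(I_m,-I_p)$. The maps
$$
P\mapsto K=G^\top P,\qquad K\mapsto P=\mathscr L_{A,A_1}^{-1}(K^\top JK-Q)
$$
are mutually inverse homeomorphisms between the complex symmetric solutions of (1) and the complex solutions of
$$
K=G^\top\mathscr L_{A,A_1}^{-1}(K^\top JK-Q).
$$
These are $n(m+p)$ equations of degree at most two in $n(m+p)$ unknowns. Bézout's theorem completes (i). Item (ii) is proved in Appendix B. □

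## 4 GAREs with many positive definite solutions

The plants constructed in this section have $B=0$. Nonzero input matrices are then obtained by perturbation.

### 4.1 Two constructions

The first construction uses the noise to switch off about half of the entries of $P$. The remaining equations split into independent systems in at most three unknowns.

**Lemma 5.** For every $n\ge1$ there is a plant with $B=0$, $E=I_n$, $Q\succ0$ and diagonal $A_1$ that has at least $2^{n(n+1)/12}$ regular positive definite solutions.

*Proof.* Let $d=n-1$, and index rows and columns by $0,\dots,d$. Define
$$
y_i=i-\tfrac d3,\qquad w_{ij}=2y_iy_j+\tfrac12(y_i^2+y_j^2),\qquad \kappa_i=y_i^2-8n^2\big(i-\tfrac d2-\tfrac14\big).
$$
Direct expansion gives
$$
w_{ij}+w_{il}+w_{lj}=(i+j+l-d)^2, \tag{4}
$$
$$
e_{ij}:=2w_{ij}+\kappa_i+\kappa_j=2(y_i+y_j)^2-8n^2\big(i+j-d-\tfrac12\big). \tag{5}
$$
Since $|y_i+y_j|\le4d/3$, we have $e_{ij}>0$ for $i+j\le d$ and $e_{ij}<0$ for $i+j>d$.

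For $\epsilon>0$, set $A_1=\operatorname{diag}(\epsilon^{\kappa_i})$ and $(Q_0)_{ij}=-\epsilon^{-w_{ij}}$, and consider
$$
X^2+A_1XA_1+Q_0=0. \tag{6}
$$
Substitute $X_{ij}=\epsilon^{w_{ij}}\xi_{ij}$ with $\xi_{ij}=\xi_{ji}$, and multiply the $(i,j)$ equation by $\epsilon^{w_{ij}}$. By (4) and (5), it becomes
$$
\sum_{l=0}^d\epsilon^{(i+j+l-d)^2}\xi_{il}\xi_{lj}+\epsilon^{e_{ij}}\xi_{ij}=1 .
$$
When $i+j>d$, multiply it also by $\epsilon^{-e_{ij}}$. All coefficients now extend continuously to $\epsilon=0$, where the system is
$$
\xi_{ij}=0\quad(i+j>d),\qquad \xi_{il}\xi_{lj}=1\quad(i+j\le d,\ \ l=d-i-j). \tag{7}
$$

Each unordered pair $\{i,j\}$ with $i+j\le d$ extends to exactly one multiset $\{i,j,l\}$ with sum $d$. The second group of equations in (7) therefore splits into one independent system for each such multiset:

- three distinct indices give $\xi_{ij}\xi_{jl}=\xi_{jl}\xi_{li}=\xi_{li}\xi_{ij}=1$;
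- a multiset $\{i,i,l\}$ with $l\ne i$ gives $\xi_{il}^2=\xi_{ii}\xi_{il}=1$;
- a multiset $\{i,i,i\}$ gives $\xi_{ii}^2=1$.

Each system has two solutions, with all unknowns equal to $1$ or all equal to $-1$. The Jacobian determinant at these solutions is $\pm2$.

There are $n(n+1)/2$ ordered triples of nonnegative integers with sum $d$, hence $t\ge n(n+1)/12$ multisets. So (7) has $2^t$ real solutions with invertible Jacobian. By the implicit function theorem, (6) has at least $2^t$ regular real solutions for small $\epsilon>0$. Fix such an $\epsilon$.

The substitution $P=X+cI$ turns (6) into (1) with
$$
A=-cI,\qquad B=0,\qquad E=I,\qquad Q=c^2I-cA_1^2+Q_0 .
$$
For large $c$, the matrix $Q$ and all $2^t$ solutions are positive definite. □

The second construction lets two plants share the same disturbance channels and the same Brownian motion.

**Lemma 6.** Let $(A',A_1',0,E',Q')$ and $(A'',A_1'',0,E'',Q'')$ have $p$ disturbances each and positive definite weights. Suppose that they have $N'$ and $N''$ regular positive definite solutions. For large $\sigma$, the plant
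$$
A=\operatorname{diag}\big(A',\,A''-\sigma A_1''-\tfrac{\sigma^2}2I\big),\qquad A_1=\operatorname{diag}(A_1',\,A_1''+\sigma I),
$$
$$
B=0,\qquad E=\begin{bmatrix}E'\\E''\end{bmatrix},\qquad Q=\operatorname{diag}(Q',Q'')
$$
has at least $N'N''$ regular positive definite solutions.

*Proof.* Write $P=\begin{bmatrix}X&Z\\Z^\top&Y\end{bmatrix}$. The diagonal blocks of $\mathscr L_{A,A_1}(P)$ are $\mathscr L_{A',A_1'}(X)$ and $\mathscr L_{A'',A_1''}(Y)$, because the terms containing $\sigma$ cancel. Its upper right block is
$$
-\tfrac{\sigma^2}2Z+\sigma(A_1'^\top Z-ZA_1'')+A'^\top Z+ZA''+A_1'^\top ZA_1''.
$$
Multiply the upper right block of (1) by $-2\sigma^{-2}$. As $\sigma\to\infty$, this equation tends to $Z=0$.

At $Z=0$ the diagonal equations are the two given GAREs. At each pair of their regular solutions, the limiting Jacobian is block triangular with invertible diagonal blocks. The implicit function theorem gives $N'N''$ regular solutions near the positive definite matrices $\operatorname{diag}(X,Y)$. □

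### 4.2 Counting the solutions

**Theorem 2.** Let $n,p\ge1$ and $m\ge0$.

(i) With $k=\min\{n,p\}$, there is a nonempty open set of admissible plants, containing a plant with $B=0$, each of which has at least $2^{n\max\{1,\,k/15\}}$ regular positive definite solutions.

(ii) If $p\ge n$ and $0\le r\le n$, some admissible plant with $\operatorname{rank}A_1\le r$ has at least $2^{\,n-r+r(r+1)/12}$ regular positive definite solutions.

*Proof.* Throughout, $E$ is padded with zero columns when necessary.

(i) Write $n=qk+\ell$ with $q\ge1$ and $0\le\ell<k$. Use Lemma 6 to combine $q$ plants of order $k$ from Lemma 5 and, if $\ell>0$, one of order $\ell$. The result has at least $2^{(qk^2+\ell^2)/12}$ regular positive definite solutions. Moreover,
$$
qk^2+\ell^2-\tfrac45nk\ \ge\ \tfrac15k^2-\tfrac45k\ell+\ell^2\ =\ (\ell-\tfrac25k)^2+\tfrac1{25}k^2\ >\ 0,
$$
so the exponent is at least $nk/15$. Combining $n$ plants of order one instead gives $2^n$ solutions. Both plants are admissible by Lemma 4. By Lemma 2, the count persists for all nearby plants.

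(ii) Start with the plant of order $r$ from Lemma 5, or with the empty plant if $r=0$. Append one noiseless state with its own disturbance, drift $-3s/2$ and weight $2s^2$. Its scalar equation $y^2-3sy+2s^2=0$ has the roots $s$ and $2s$.

Each old solution $X$ thus gives two solutions $\operatorname{diag}(X,y)$. At these, the derivative acts separately on the three blocks, as $\mathscr F'(X)$, as $\mathscr A(X)^\top\mp\frac s2I$, and as the scalar $\mp s$. All are invertible for large $s$. Perform this step $n-r$ times and apply Lemma 4. □

**Remark 1.** Let $p\ge n$. By Theorems 1(ii) and 2(ii), the largest count without noise is exactly $2^n$. It is $2^{n+o(n)}$ if $r^2\log n=o(n)$, and it is superexponential if $r^2/n\to\infty$. The F-16 example of Guo et al. (2024) has $r=1$. At that rank, noise can add at most a factor polynomial in $n$ to the bound $2^n$.

**Remark 2.** The phenomenon is not confined to nearly optimal attenuation levels. Take a plant with $B=0$ from Theorem 2. By (2), the differences $P-P^*$ are regular solutions for the drift $\mathscr A(P^*)$ and the weight zero. They persist for all weights $\delta I$ with $0<\delta\le\delta_0$, where they are positive definite by Lemma 1(i). Multiplying the solutions for $\delta=\delta_0\gamma^{-2}$ by $\gamma^2$ gives solutions for the weight $\delta_0I$ at level $\gamma$. So one system satisfies the lower bound at every level $\gamma\ge1$.

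## 5 Reachability analysis

Every solution constructed above attracts SPU locally, by Lemma 2. One might hope that a stabilizing start excludes all of them except $P^*$. This fails when $S$ is indefinite. By (3), SPU jumps from a stabilizing $X$ to a solution $P$ in one step whenever $(X-P)S(X-P)=0$. For indefinite $S$, this equation has many solutions $X$.

**Theorem 3.** Let $n\ge2$, $m,p\ge1$, $k=\min\{m,p,\lfloor n/2\rfloor\}$ and $0<\varepsilon<1$. There is a nonempty open set of admissible plants, each having regular positive definite solutions $P_1,\dots,P_N$ such that:

(i) $N\ge2^{(n-k)\max\{1,\,k/15\}}$;

(ii) the matrices $B^\top P_j$ are pairwise distinct $H_\infty$ gains;

(iii) each $P_j$ is the limit of SPU from a nonempty open set of initial matrices $P^0$ that are stabilizing, have an internally stabilizing gain $B^\top P^0$, and satisfy
$$
(1-\varepsilon)P^*\prec P^0\prec(1+\varepsilon)P^*. \tag{8}
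$$

*Proof.* By Theorem 2(i), there is an admissible plant $(A',A_1',0,E',Q')$ with $n-k$ states and $k$ disturbances that has regular positive definite solutions $X_1,\dots,X_N$, with $N$ as in (i). Let $X^*$ be its stabilizing solution, and put $\mathscr A'(X)=A'+E'E'^\top X$. For $\alpha>0$ define
$$
A=\operatorname{diag}(A',0),\qquad A_1=\operatorname{diag}(A_1',0),\qquad Q=\operatorname{diag}(Q',\alpha^2I_k),
$$
$$
B=\begin{bmatrix}0\\I_k\end{bmatrix},\qquad E=\begin{bmatrix}E'\\0\end{bmatrix},
$$
padding $B$ and $E$ with zero columns. Then $S=\operatorname{diag}(-E'E'^\top,I_k)$.

The matrices $P_j=\operatorname{diag}(X_j,\alpha I)$ solve (1), and $P^*=\operatorname{diag}(X^*,\alpha I)$ is stabilizing. The derivative at $P_j$ acts on the upper right block as $\mathscr A'(X_j)^\top-\alpha I$, and on the lower right block as $-2\alpha$. Hence every $P_j$ is regular for large $\alpha$.

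Let $\Delta_j=X_j-X^*$ and $\Gamma=[\,I\ \ E'\,]^\top$, and choose
$$
P_j^0=P_j-\Gamma\Delta_j\Gamma^\top=\begin{bmatrix}X^*&-\Delta_jE'\\-E'^\top\Delta_j&\alpha I-E'^\top\Delta_jE'\end{bmatrix}. \tag{9}
$$
The blocks of $(P^*)^{-1/2}(P_j^0-P^*)(P^*)^{-1/2}$ are $0$, $O(\alpha^{-1/2})$ and $O(\alpha^{-1})$. Thus (8) holds for large $\alpha$.

Next,
$$
\mathscr A(P_j^0)=\begin{bmatrix}\mathscr A'(X^*)&-E'E'^\top\Delta_jE'\\E'^\top\Delta_j&-\alpha I+E'^\top\Delta_jE'\end{bmatrix}.
$$
Take $Y\succ0$ with $\mathscr L_{\mathscr A'(X^*),A_1'}(Y)=-I$. Then
$$
\mathscr F'(P_j^0)\big(\operatorname{diag}(Y,I)\big)=\begin{bmatrix}-I&M_{12}\\M_{12}^\top&M_{22}-2\alpha I\end{bmatrix},
$$
where $M_{12}$ and $M_{22}$ do not depend on $\alpha$. This matrix is negative definite for large $\alpha$, so $P_j^0$ is stabilizing by Lemma 1(i). The operator $\mathscr L_{A',A_1'}$ is also stable, as in the proof of Lemma 4. The same argument, applied to $A-BB^\top P_j^0$, therefore shows that $B^\top P_j^0$ is internally stabilizing.

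Finally, $\Gamma^\top S\Gamma=-E'E'^\top+E'E'^\top=0$. Hence $(P_j^0-P_j)S(P_j^0-P_j)=0$, and (3) gives
$$
\mathscr N(P_j^0)=P_j .
$$

Fix $\alpha$ large enough for all $j$. For nearby plants and initial matrices near $P_j^0$, the first iterate lies in the ball that Lemma 2 assigns to $P_j$. The other conditions in (iii) are open. So (i) and (iii) hold on a neighborhood of this plant. By Lemmas 3 and 4, (ii) holds on a nonempty open subset of that neighborhood. □

**Corollary 1.** Let $n\ge2$ and $m=p\ge1$. Let $\mu$ be the largest number, over admissible plants, of regular positive definite solutions that SPU reaches from stabilizing positive definite initial matrices. Then
$$
\tfrac1{90}\,n\min\{n,p\}\ \le\ \log_2\mu\ \le\ 2n\min\{n,p\}.
$$

*Proof.* In Theorem 3 we have $n-k\ge n/2$ and $k\ge\min\{n,p\}/3$. The upper bound follows from Theorem 1(i). □

**Remark 3.** The plants in Theorem 3 depend on $\varepsilon$, so there is no conflict with local convergence to $P^*$. With exact expectations and its rank condition, the off-policy algorithm of Guo et al. (2024) reproduces the SPU iterates as long as $\mathscr F'(P^i)$ is invertible. It then has the same limits.

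**Remark 4.** For $Q\succ0$, convergence to a regular positive definite $P$ does certify an $H_\infty$ gain, by Lemma 4. It does not certify $P=P^*$. If $P\ne P^*$, the pair $u=-B^\top Px$, $v=E^\top Px$ fails to stabilize the system. One more policy evaluation distinguishes the two cases: by Lemma 1(i), $P=P^*$ if and only if the solution of $\mathscr F'(P)Y=-I$ is positive definite.

## 6 Numerical example

All quantities in this section are computed exactly. Take
$$
A'=-3I_2,\qquad A_1'=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad B'=0,\qquad E'=I_2,\qquad Q'=4I_2 .
$$
For $X=\begin{bmatrix}a&c\\c&b\end{bmatrix}$, the GARE reads
$$
a^2+c^2-6a+b+4=0,\qquad b^2+c^2-6b+a+4=0,\qquad c(a+b-5)=0 .
$$
Its solutions are
$$
I,\qquad 4I,\qquad \tfrac12\operatorname{diag}(7\pm\sqrt5,\ 7\mp\sqrt5),\qquad \tfrac12\begin{bmatrix}5&\pm3\\\pm3&5\end{bmatrix}.
$$
The Jacobian determinants for these four types are $-45$, $9$, $-10$ and $18$. So there are six regular positive definite solutions, whereas a noiseless plant of order two has at most four. The stabilizing solution is $X^*=I$.

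Now form the fourth-order plant in the proof of Theorem 3, with $k=2$ and $\alpha=10^4$. Each $\Delta_j=X_j-I$ has spectral norm below $3.62$, so the six initial matrices (9) satisfy (8) with $\varepsilon=0.04$. They are stabilizing because
$$
\mathscr F'(P_j^0)(I_4)=\operatorname{diag}(-3I,\ 2\Delta_j-2\alpha I)\prec0 .
$$
From these six starts, all within four percent of $P^*$, SPU terminates after one step at six different positive definite matrices, each with zero residual.

## 7 Conclusions

A single multiplicative noise can raise the number of regular positive definite solutions of the $H_\infty$ Riccati equation from $2^n$ to $2^{\Theta(n^2)}$. With equally many controls and disturbances, SPU can reach $2^{\Theta(n\min\{n,p\})}$ such solutions from stabilizing initial matrices. The constants in the exponents have not been determined. The bounds on the number of solutions can differ in order when $m\gg p$, and those on the number of reachable limits can also differ when $p\gg m$. These cases remain open.

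## Appendix A. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Choose $c>0$ and $0<\rho\le1/(4c)$ such that $\|\mathscr F'(X)^{-1}\|\,\|S\|\le c$ for $\|X-P\|\le3\rho$ and for all nearby plants. After shrinking the neighborhood of plants, the implicit function theorem gives a continuous regular solution $\tilde P$ with $\|\tilde P-P\|<\rho$. If $\|X-\tilde P\|<2\rho$, then (3) gives
$$
\|\mathscr N(X)-\tilde P\|\le c\|X-\tilde P\|^2\le\tfrac12\|X-\tilde P\| .
$$
The ball of radius $\rho$ about $P$ has the required property. □

*Proof of Lemma 3.* For any $P_i,P_j\in\mathcal S^n$,
$$
\mathscr F(P_i)-\mathscr F(P_j)=\mathscr L_{\bar A,A_1}(P_i-P_j),\qquad \bar A=A-\tfrac12S(P_i+P_j).
$$
Fix $i\ne j$, and perturb $B$ so that $B^\top(P_i-P_j)\ne0$. Adjust $A$ to keep $\bar A$ fixed, and then adjust $Q$ to keep $\mathscr F(P_i)=0$. By the identity, $P_j$ also remains a solution. These changes can be made arbitrarily small, and distinctness of two gains is an open condition. Treating the finitely many pairs in turn proves the lemma. □

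## Appendix B. Proof of Theorem 1(ii)

Write $A_1=UV^\top$ with $U,V\in\mathbb R^{n\times r}$, and let $h=r(r+1)/2$.

We may assume that, at each of the $N$ regular solutions $P$, the matrices $\mathscr A(P)$ and $-\mathscr A(P)$ have no common eigenvalue. Indeed, replacing $(A,Q)$ by $(A+\delta I,\,Q-2\delta P)$ preserves the solution $P$ and shifts $\mathscr A(P)$ by $\delta I$. By Lemma 2, this can be done for one solution after another, with successively smaller $\delta$.

For a symmetric $r\times r$ matrix $T$, define the Hamiltonian matrix
$$
H(T)=\begin{bmatrix}A&-S\\-Q-VTV^\top&-A^\top\end{bmatrix}.
$$
For a monic polynomial $\chi$ of degree $n$, let $\tilde\chi(s)=(-1)^n\chi(-s)$. To each of the $N$ solutions attach
$$
T=U^\top PU,\qquad \chi(s)=\det(sI-\mathscr A(P)).
$$
The graph of $P$, which is the range of $[\,I\ \ P\,]^\top$, is invariant under $H(T)$, and
$$
\det(sI-H(T))=\chi(s)\tilde\chi(s). \tag{B.1}
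$$
Since $\chi$ and $\tilde\chi$ are coprime, this graph equals $\ker\chi(H(T))=\operatorname{range}\tilde\chi(H(T))$.

Fix $Z\in\mathbb R^{2n\times n}$ such that
$$
\begin{bmatrix}M_1\\M_2\end{bmatrix}:=\tilde\chi(H(T))Z
$$
has rank $n$ for all $N$ solutions. A generic $Z$ will do. Then $M_1$ is invertible and $P=M_2M_1^{-1}$. Distinct solutions therefore give distinct pairs $(\chi,T)$, and
$$
\det(M_1)\,T=U^\top M_2\operatorname{adj}(M_1)\,U. \tag{B.2}
$$

Regard (B.1) and the upper triangle of (B.2) as equations in the $n$ non-leading coefficients of $\chi$ and the $h$ entries of $T$. Both sides of (B.1) are even and monic, so it gives $n$ equations. Their degrees are at most $2$ in $\chi$ and at most $r$ in $T$, the latter by the matrix determinant lemma. The $h$ equations from (B.2) have degrees at most $n$ in $\chi$ and at most $n^2+1$ in $T$.

Each attached pair is an isolated complex solution of this system. To see this, let $(\chi_1,T_1)$ be a nearby solution. The polynomials $\chi_1$ and $\tilde\chi_1$ are still coprime. So the range of $\tilde\chi_1(H(T_1))$ is an $n$-dimensional invariant subspace, on which $H(T_1)$ has characteristic polynomial $\chi_1$. It is the graph of a matrix $X=M_2M_1^{-1}$ near $P$, and
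$$
Q+VT_1V^\top+A^\top X+XA-XSX=0 .
$$
Subtracting the transposed equation gives
$$
(X-X^\top)(A-SX)+(A-SX)^\top(X-X^\top)=0 .
$$
No two eigenvalues of $A-SX$ sum to zero, so $X$ is symmetric. Now (B.2) gives $T_1=U^\top XU$, and $X$ solves (1). Regularity forces $X=P$, and hence $(\chi_1,T_1)=(\chi,T)$.

By the multihomogeneous Bézout theorem (Morgan & Sommese, 1987), the number of isolated solutions is at most the coefficient of $a^nb^h$ in
$$
(2a+rb)^n\big(na+(n^2+1)b\big)^h .
$$
For $r=0$ this coefficient is $2^n$. For $r\ge1$, evaluate the polynomial at $a=1$ and $b=1/(nr)$. All its coefficients are nonnegative, so
$$
N\le(2+1/n)^n(n^2r+n^2+1)^h\le2^{n+1}(3n^3)^h . \qquad\square
$$
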